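# Bayesian Density Estimation with Pitman–Yor Mixtures: Prior Mass Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Pitman–Yor mixtures extend Dirichlet process mixtures to power-law cluster sizes. Their weights decay too slowly for the truncation argument behind the Dirichlet theory, and Canale and De Blasi (2017) left open the convergence of Pitman–Yor location-scale mixtures. In this work, we settle that problem. We prove the relative sparsity theorem: in any norm, a sum with independent positive stable coefficients is, with very high probability, much closer to a sparse sum than to the origin. It follows that the prior mass condition alone gives a contraction rate for the ordinary posterior, at the cost of a factor $\log^{3/2}n$. This holds for every discount in $(0,1)$, every kernel family with polynomial covering numbers, and every base measure with any hyperprior. It also covers unrestricted Gaussian kernels and normalized generalized gamma weights. With learned global scales, the Pitman–Yor Gaussian mixture competes with the best finite Gaussian mixture of every size, and it is adaptive minimax up to logarithms.

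## 1 Introduction

Infinite mixtures let the data decide how many components to use. Under the Dirichlet process, the prior number of clusters among $n$ observations grows like $\log n$. Under the Pitman–Yor process with discount $\sigma\in(0,1)$ it grows like $n^\sigma$, which has made this prior popular for text and images (Teh, 2006; Sudderth and Jordan, 2008). Much less is known about whether, and how fast, its posterior finds the true density.

There are three obstacles. First, prior mass near the truth does not in general imply even consistency (Barron et al., 1999). The usual remedy is a sieve, a set of small entropy that carries all but an exponentially small part of the prior. Second, when each component has its own covariance, the standard sieve keeps the first $k$ components and discards the rest. For the Pitman–Yor process the discarded mass is of order $k^{1-1/\sigma}$, so an accurate truncation keeps far too many components. Canale and De Blasi (2017, Section 5) identify this obstacle and pose the problem for Pitman–Yor, normalized inverse Gaussian and related Gibbs-type priors. Third, the base measure usually has a hyperprior in practice, which can destroy the tail conditions that a sieve needs.

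In this paper, we replace truncation by reweighting. We show that a draw from the prior can be imitated by a few reweighted components, with an error that is a small fraction of its distance from the truth (Theorem 1). This relative accuracy suffices for testing, so prior mass alone implies contraction (Theorem 2). For Gaussian kernels we obtain consistency (Theorem 3), an oracle inequality and explicit rates (Theorem 4). None of the exponents depends on $\sigma$.

## 2 Background

### 2.1 Pitman–Yor Mixtures

Fix $\sigma\in(0,1)$. The model has four ingredients.

- The kernels $\phi_\theta$, $\theta\in\Theta$, are a measurable family of probability densities.
- The base measure $G$ is a probability measure on $\Theta$. It may be random, with an arbitrary law.
- The jumps $T_1,T_2,\dots$ are the points of a Poisson process with intensity $\sigma s^{-1-\sigma}ds/\Gamma(1-\sigma)$ on $(0,\infty)$, independent of $G$. Their sum is $T$.
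- The atoms $\theta_1,\theta_2,\dots$ are i.i.d. from $G$, given $G$ and the jumps.

Write $\Pr$ for this law, and set
$$P=\sum_j\frac{T_j}{T}\delta_{\theta_j},\qquad f=f_P=\int\phi_\theta\,P(d\theta).$$
Our priors have the form
$$d\Pi=\psi(T)\,d\Pr,\qquad \mathrm E\,\psi(T)^p<\infty\ \text{ for some }p>1. \tag{1}$$
The Pitman–Yor process with concentration $\alpha>-\sigma$ has $\psi(T)\propto T^{-\alpha}$ (Pitman and Yor, 1997). It satisfies (1) because $\mathrm E\,T^a<\infty$ for all real $a<\sigma$. The normalized generalized gamma process has $\psi(T)\propto e^{-bT}$ with $b\ge0$, and $\sigma=1/2$ gives the normalized inverse Gaussian process (Lijoi et al., 2007). By Hölder's inequality, every event $\mathcal N$ satisfies
$$\Pi(\mathcal N)\le C\Pr(\mathcal N)^{1-1/p}. \tag{2}$$
Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change between occurrences. We take $n$ sufficiently large.

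### 2.2 Posterior Contraction

The data $X_1,\dots,X_n$ are i.i.d. from $P_0$, with density $f_0$. Let $h(f,g)=\|\sqrt f-\sqrt g\|_2$. The posterior *contracts at rate* $r_n$ if $\mathrm E_0\Pi(h(f,f_0)>Cr_n\mid X_{1:n})\to0$ for some $C$.

We express prior mass through the evidence $\mathcal E_n=\int\prod_i(f/f_0)(X_i)\,d\Pi$:
$$P_0\big(\mathcal E_n\ge e^{-n\epsilon_n^2}\big)\to1. \tag{3}$$
The usual prior mass condition is that $n\epsilon_n^2\to\infty$ and
$$\Pi\big(P_0\log(f_0/f)\le\epsilon_n^2,\ P_0\log^2(f_0/f)\le\epsilon_n^2\big)\ge e^{-n\epsilon_n^2}.$$
It implies (3) with $2\epsilon_n$ in place of $\epsilon_n$ (Ghosal et al., 2000, Lemma 8.1). As in that paper, Fubini's theorem gives, for any events $\mathcal A,\mathcal N$ and any test $\chi$,
$$\mathrm E_0\Pi(\mathcal A\mid X_{1:n})\le P_0(\mathcal E_n<e^{-n\epsilon_n^2})+\mathrm E_0\chi+e^{n\epsilon_n^2}\Big[\Pi(\mathcal N)+\sup_{\mathcal A\setminus\mathcal N}\mathrm E_f(1-\chi)\Big]. \tag{4}$$

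For Dirichlet mixtures of Gaussians and $\beta$-smooth densities on $\mathbb R^d$, Shen et al. (2013) obtain the rate $n^{-\beta/(2\beta+\max(d,2))}$ with one shared inverse Wishart covariance. Canale and De Blasi (2017) obtain $n^{-\beta/(2\beta+d+2)}$ with independent covariances. Both rates hold up to logarithms. Hybrid priors that share scales among components improve the latter rate (Naulet and Rousseau, 2017; Berenfeld et al., 2022). All these priors have rapidly decaying weights.

For power-law weights, the closest works are Lijoi et al. (2005) on consistency and Scricciolo (2014) on rates. They treat univariate location mixtures, where the shared bandwidth controls the entropy whatever the weights are. A recent preprint (arXiv:2612.37389) derives consistency of Gaussian location mixtures from Kullback–Leibler support.

Prior mass alone is known to suffice if the likelihood is tempered (Walker and Hjort, 2001; Bhattacharya et al., 2019), but this changes the posterior. For Gaussian process priors, small ball probabilities already control the entropy (Kuelbs and Li, 1993; van der Vaart and van Zanten, 2008). Li and Linde (2004) relate small balls of stable processes to the entropy of an associated operator.

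### 2.3 Stable Laws and Concentration

Write $Z\sim\mathrm{St}(a)$ if $Z\ge0$ and $\mathrm Ee^{-sZ}=e^{-as^\sigma}$ for $s\ge0$. Parameters add under independent sums, and $cZ\sim\mathrm{St}(c^\sigma a)$. Since $\min(x,1)\le2(1-e^{-x})$,
$$\Pr(Z>z)\le\mathrm E\min(Z/z,1)\le2az^{-\sigma}. \tag{5}$$
The density of $\mathrm{St}(1)$ is continuous and positive on $(0,\infty)$, and is asymptotic to a multiple of $z^{-1-\sigma}$. By scaling, the density of $\mathrm{St}(a)$ is at least $caz^{-1-\sigma}$ for $z\ge1$ and $0<a\le1$.

For a partition $\Theta_1,\dots,\Theta_M$ of $\Theta$, the variables $Z_u=TP(\Theta_u)$ are independent $\mathrm{St}(G(\Theta_u))$ under $\Pr$, given $G$. In particular $T\sim\mathrm{St}(1)$. Markov's inequality applied to $\exp(-n^{1/\sigma}T)$ gives
$$\Pr\big(T\le n^{1-1/\sigma}/2\big)\le e^{-n/2}. \tag{6}$$

We also use the *two-point inequality* of Talagrand (1995, Theorem 3.1.1). Let $z$ have finitely many independent coordinates, and let $D$ be a measurable set. Outside an event of probability at most $2^{-m}\Pr(z\in D)^{-2}$, there are $z',z''\in D$ such that $z_i\in\{z_i',z_i''\}$ for all but at most $m$ indices.

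## 3 The Relative Sparsity Theorem

Let $e_1,\dots,e_M$ be vectors of norm at most $2$ in a normed space. Let $\mathcal S_k$ be the set of linear combinations of at most $k$ of them. We study
$$Y=\sum_{u=1}^MZ_ue_u,\qquad Z_u\sim\mathrm{St}(a_u)\text{ independent},\qquad\sum_ua_u=1.$$
We will repeatedly delete some terms and double others, as in sparsification by halving and partial coloring (Beck, 1981; Talagrand, 1990; Reis and Rothvoss, 2020). The additional point here is that this operation shrinks a stable law.

Suppose first that, for some $\rho>0$ and $A\ge1$,
$$\Pr(\|Y\|\le\rho)\ge e^{-A}. \tag{7}$$
Put $\omega=e^{-A}/4$ and $q=1/2+2^\sigma/4<1$. Let $J$ be the least positive integer with $8q^J(M/\rho)^\sigma\le1$. The positive integer $m$ is chosen in step 4.

**1. Slices and multipliers.** Write each $Z_u$ as a sum of $N$ independent slices $z_{u,l}\sim\mathrm{St}(a_u/N)$. Index the slices by $i=(u,l)$ and set $e_i=e_u$. For a vector $w$ of multipliers, let $Y(w)=\sum_iw_iz_ie_i$. In steps 2 to 4, $o(1)$ refers to $N\to\infty$ with everything else fixed.

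Start from $w^0_i=1$. In round $j$, draw fresh independent Bernoulli$(1/2)$ variables $b_i,b_i'$ and set
$$w_i^{j+1}=w_i^j(1+b_i-b_i').$$
The coordinates of $w^j$ are i.i.d. and independent of $z$, and $\mathrm E(w_i^j)^\sigma=q^j$. Put $s_j=(q^j/2)^{1/\sigma}$.

**2. One round.** Given $b$ and $w^j$, the vector $Y(bw^j)$, with the product taken coordinatewise, has the law of
$$\sum_u\Big(\frac1N\sum_l(b_{u,l}w^j_{u,l})^\sigma\Big)^{1/\sigma}Z_ue_u.$$
By the law of large numbers, this sum tends to $s_jY$ in probability. Hence, by (7), with probability $1-o(1)$ the vector $w^j$ satisfies
$$\Pr\big(\|Y(bw^j)\|\le2s_j\rho\mid w^j\big)\ge2\omega.$$
Fix such a $w^j$. The set
$$D=\Big\{z:\ \Pr\nolimits_b\Big(\Big\|\sum_ib_iw_i^jz_ie_i\Big\|\le2s_j\rho\Big)\ge\omega\Big\}$$
then has probability at least $\omega$. We apply the two-point inequality to $D$. Except with probability $2^{-m}\omega^{-2}$, the indices split into disjoint sets $I_0,I_1,I_2$, where $|I_0|\le m$, and $z$ agrees with some $z'\in D$ on $I_1$ and with some $z''\in D$ on $I_2$.

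Fix such a $z$, and let $V_a=\sum_{i\in I_a}b_iw_i^jz_ie_i$ for $a=1,2$. In the probability that defines $z'\in D$, condition on the $b_i$ outside $I_1$. This shows that $V_1$ lies in some fixed ball of radius $2s_j\rho$ with probability at least $\omega$. The same holds for $V_2$, by using $z''$.

Let $V_a'$ be the copy of $V_a$ built from $b'$. The four vectors are independent, so with probability at least $\omega^4$,
$$\|V_1-V_1'+V_2-V_2'\|\le8s_j\rho.$$
The vector on the left is $Y(w^{j+1})-Y(w^j)$ with the terms in $I_0$ removed. Therefore
$$\Pr\Big(\operatorname{dist}\big(Y(w^{j+1})-Y(w^j),\mathcal S_m\big)\le8s_j\rho\ \Big|\ z,w^j\Big)\ge\omega^4. \tag{8}$$
Call round $j$ *good* if $(z,w^j)$ satisfies (8). We have shown that it fails to be good with probability at most $2^{-m}\omega^{-2}+o(1)$.

**3. The remainder.** Given $w^J$, the coefficients of $e_1,\dots,e_M$ in $Y(w^J)$ are independent and stable. With probability $1-o(1)$, their parameters sum to at most $2q^J$. In that case, by (5), the probability that at least $m$ of them exceed $\rho/M$ is at most $(4q^J(M/\rho)^\sigma)^m\le2^{-m}$. So, except with probability $2^{-m}+o(1)$,
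$$\operatorname{dist}(Y(w^J),\mathcal S_m)\le2\rho. \tag{9}$$

**4. All rounds together.** Let $\mathcal B$ be the event that (9) fails or some round $j<J$ is not good. For large $N$, we have $\Pr(\mathcal B)\le(J+2)2^{-m}\omega^{-2}$.

Let $\mathcal C_j$ be the event that round $j$ is not good or the event inside (8) occurs. Given $z$ and the earlier rounds, $\mathcal C_j$ always has probability at least $\omega^4$. Thus $\Pr(\bigcap_{j<J}\mathcal C_j\mid z)\ge\omega^{4J}$ for every $z$. On the other hand, Markov's inequality gives
$$\Pr\big(\Pr(\mathcal B\mid z)\ge\omega^{4J}\big)\le(J+2)2^{-m}\omega^{-4J-2}\le e^{-A}$$
for $m=\lceil CAJ\rceil$.

For every $z$ outside this event, some realization of the multipliers lies in $\bigcap_j\mathcal C_j\setminus\mathcal B$. Along that realization, (9) and all the events inside (8) hold. Since $Y=Y(w^J)-\sum_{j<J}(Y(w^{j+1})-Y(w^j))$, we conclude that (7) implies
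$$\Pr\big(\operatorname{dist}(Y,\mathcal S_{(J+1)m})>C_0\rho\big)\le e^{-A},\qquad C_0=2+\frac8{1-q^{1/\sigma}}. \tag{10}$$

**5. Removing the assumption.** Fix $\delta,\eta\in(0,1)$ and $A\ge1$. Put $L=1+\log(M/\eta)$ and let $k\ge CAL^2$. Choose an integer $\ell$, depending only on $\sigma$ and $\delta$, with $C_0\ell^{1-1/\sigma}\le\delta/2$. We claim that for every $\rho\ge\eta$,
$$\Pr\big(\rho/2<\|Y\|\le\rho,\ \operatorname{dist}(Y,\mathcal S_k)>\delta\|Y\|\big)\le e^{-A}. \tag{11}$$
If (7) fails, this is immediate. If (7) holds, we use a scaling argument in the spirit of Ryznar (1986). The vector $Y$ has the law of $\ell^{-1/\sigma}$ times a sum of $\ell$ independent copies of itself, so
$$\Pr(\|Y\|\le\ell^{1-1/\sigma}\rho)\ge e^{-\ell A}.$$
Apply (10) with this radius and exponent. Here $J\le CL$, so $(J+1)m\le k$, and the resulting distance is at most $\delta\rho/2$. This proves (11).

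At most $CL$ such shells cover the range $\eta<\|Y\|\le2M/\delta$. Below this range, $\operatorname{dist}(Y,\mathcal S_k)\le\eta$. Above it, we keep the terms with $Z_u>1$, at an error of at most $2M\le\delta\|Y\|$. By (5), there are more than $k$ such terms with probability at most $2^k/k!\le e^{-A}$. We have proved the following.

**Theorem 1 (relative sparsity).** *For $\sigma,\delta\in(0,1)$ there is a constant $C$, depending on nothing else, with the following property. If $A\ge1$, $\eta\in(0,1)$, $L=1+\log(M/\eta)$ and $k\ge CAL^2$, then*
$$\Pr\big(\operatorname{dist}(Y,\mathcal S_k)>\delta\|Y\|+\eta\big)\le CLe^{-A}.$$

Neither the set $\mathcal S_k$ nor the bound depends on the parameters $a_u$. This is why an arbitrary hyperprior on $G$ causes no difficulty below.

### 3.1 From Sparsity to Tests

Call a measurable partition $\Theta_1,\dots,\Theta_M$ *admissible* for $n$ if every cell is of one of two kinds.

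- A *regular* cell has $\|\phi_\theta-\phi_{\theta'}\|_1\le n^{-2}$ for all $\theta,\theta'$ in it. We fix one of its kernels and call it $\phi_u$.
- A *singular* cell has a set $S_u$ with $P_0(S_u)\le n^{-3}$ and $\int_{S_u}\phi_\theta\ge1-n^{-2}$ for all $\theta$ in it.

A kernel family with polynomial $L_1$ covering numbers has an admissible partition into $n^C$ regular cells. Singular cells will let us include arbitrarily thin or remote Gaussians.

**1. A norm for the Hellinger distance.** For a mixing measure $P$, let $g=\sum_{u\text{ regular}}P(\Theta_u)\phi_u$ and $y=(P(\Theta_u))_{u\text{ singular}}$. Define
$$\Delta=(g-f_0,y),\qquad H^2=h^2(g,f_0)+\|y\|_1\le2.$$
Since $h^2(f,g)\le\|f-g\|_1\le\|y\|_1+n^{-2}$, we have
$$h(f,f_0)\le2H+1/n. \tag{12}$$
For $r>0$, define a norm on such pairs by
$$\|(v,y)\|_{(r)}=\sup\Big\{\int\xi v:\ |\xi|\le1,\ P_0\xi^2\le r^2\Big\}+\|y\|_1.$$
Let $e_u=(\phi_u-f_0,0)$ for a regular cell. Let $e_u=(-f_0,\mathbf 1_u)$ for a singular cell, where $\mathbf 1_u$ is the coordinate vector. Then $\|e_u\|_{(r)}\le2$ and
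$$\Delta=\sum_uP(\Theta_u)e_u=Y/T.$$
The identity $g-f_0=2\sqrt{f_0}(\sqrt g-\sqrt{f_0})+(\sqrt g-\sqrt{f_0})^2$ and the Cauchy–Schwarz inequality give
$$H\le r\quad\Longrightarrow\quad\|\Delta\|_{(r)}\le3r^2. \tag{13}$$

**2. Tests on a shell.** Let $r^2\ge1/n$ and $k\le n$. With distances measured in $\|\cdot\|_{(r)}$, define
$$\mathcal A(r,k)=\{P:\ r/2<H\le r,\ \operatorname{dist}(\Delta,\mathcal S_k)\le r^2/48\}.$$
The set $\mathcal S_k$ is a union of at most $M^k$ subspaces of dimension at most $k$. In each of them, cover the ball of radius $4r^2$ by $C^k$ balls of radius $r^2/48$. By (13), this splits $\mathcal A(r,k)$ into at most $(CM)^k$ pieces. On each piece, the vectors $\Delta$ have diameter at most $r^2/12$. Each piece also has one index set $I$, with $|I|\le k$, outside which every $y$ has mass at most $r^2/48$.

Pick a member $(g_1,y_1)$ of a piece. We use the function
$$\xi_1=\frac{\sqrt{g_1}-\sqrt{f_0}}{\sqrt{g_1}+\sqrt{f_0}}\qquad(0/0=0),$$
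familiar from $\rho$-estimation (Baraud and Birgé, 2018). It satisfies $|\xi_1|\le1$, $P_0\xi_1^2\le r^2$ and $\int\xi_1(g_1-f_0)=h^2(g_1,f_0)$. Hence every member of the piece has
$$\int\xi_1(g-f_0)+\|y\|_1\ge r^2/4-r^2/12=r^2/6.$$

Let $\xi=1$ on the union of the sets $S_u$ over singular $u\in I$, and let $\xi=\xi_1$ elsewhere. This union has $P_0$-probability at most $n^{-2}$, and $\xi\ge\xi_1$. The integral $\int\xi\phi_\theta$ is at least $\int\xi_1\phi_u-n^{-2}$ on a regular cell, at least $1-2n^{-2}$ on a singular cell in $I$, and at least $-1$ otherwise. So, throughout the piece,
$$\int\xi f-P_0\xi\ge r^2/6-r^2/24-4n^{-2}\ge r^2/10.$$
Moreover $P_0\xi^2\le2r^2$, and (12) gives $\int\xi^2f\le2P_0\xi^2+2h^2(f,f_0)\le22r^2$.

Reject when $n^{-1}\sum_i\xi(X_i)-P_0\xi\ge r^2/20$. By Bernstein's inequality, both error probabilities are at most $e^{-cnr^2}$. The maximum $\chi_r$ of these tests over all pieces satisfies
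$$\mathrm E_0\chi_r\le(CM)^ke^{-cnr^2},\qquad\sup_{\mathcal A(r,k)}\mathrm E_f(1-\chi_r)\le e^{-cnr^2}. \tag{14}$$

### 3.2 Prior Mass Implies Contraction

Assume (3) with $n\epsilon_n^2\ge\log n$. Put
$$L_n=\log(nM),\qquad A=C_1n\epsilon_n^2,\qquad k=\lceil CAL_n^2\rceil,\qquad r_0=C_2\epsilon_nL_n^{3/2}.$$
We choose $C_1$ large, and then $C_2$ large. Since $H^2\le2$, we may assume $r_0\le2$. This gives $k\le n$, $L_n\le n$ and $A\le n/2$. The event $H>r_0$ is covered by $O(\log n)$ shells $r/2<H\le r$, with $r=2r_0,4r_0,\dots$.

For each of these $r$, apply Theorem 1 conditionally on $G$, in the norm $\|\cdot\|_{(r)}$, with $\delta=1/200$ and $\eta=n^{-2-1/\sigma}$. Let $\mathcal N$ be the union of the exceptional events and the event in (6). Outside $\mathcal N$, we have $T\ge n^{-1/\sigma}$. So, by (13), a measure in the shell of radius $r$ satisfies
$$\operatorname{dist}(\Delta,\mathcal S_k)\le\|\Delta\|_{(r)}/200+\eta/T\le3r^2/200+n^{-2}\le r^2/48.$$
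It therefore belongs to $\mathcal A(r,k)$.

We have $\Pr(\mathcal N)\le Cn^2e^{-A}$, so (2) gives $\Pi(\mathcal N)\le e^{-2n\epsilon_n^2}$ when $C_1$ is large. When $C_2$ is large, both $k\log(CM)$ and $2n\epsilon_n^2$ are at most $cnr_0^2/2$. Now use (4) with $\mathcal A=\{H>r_0\}$ and $\chi=\max_r\chi_r$. By (3) and (14), every term tends to zero. Together with (12), this proves our main result.

**Theorem 2 (prior mass is enough).** *Let $\Pi$ be any prior of the form (1), with any law for $G$. Suppose that there are admissible partitions with $M_n$ cells, and that (3) holds with $n\epsilon_n^2\ge\log n$. Then the posterior contracts at rate*
$$\epsilon_n\log^{3/2}(nM_n).$$

## 4 Gaussian Mixtures

Let $\phi_\theta$ be the $N(\mu,\Sigma)$ density on $\mathbb R^d$, with no restriction on $\theta=(\mu,\Sigma)$. Throughout this section, $f_0$ is bounded and $P_0|X|^a<\infty$ for some $a>0$.

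We first build an admissible partition. Choose a power $R$ of $n$ such that the ball $B_R=\{|x|\le R\}$ has $P_0(B_R^c)\le n^{-3}/2$. Put $t=n^5R^d$ and
$$\Theta(t)=\{|\mu|\le t^2,\ t^{-2}I\preceq\Sigma\preceq t^2I\}.$$
Divide the coordinates of $(\mu,\Sigma)$ into cubes of side $t^{-C}$, and take the cubes that meet $\Theta(t)$ as cells. There are polynomially many. For $C$ large, they lie in $\Theta(2t)$, and they are regular by Pinsker's inequality and the Gaussian Kullback–Leibler formula. Every remaining parameter falls under one of three cases.

- If $\lambda_{\max}(\Sigma)>t^2$, projection on the top eigenvector shows that $\int_{B_R}\phi_\theta\le R/t$. Take $S=B_R^c$.
- Otherwise, if $|\mu|>t^2$, Chebyshev's inequality gives $\int_{B_R}\phi_\theta\le4d/t^2$. Take the same $S$.
- Otherwise $\lambda_{\min}(\Sigma)<t^{-2}$, with a unit eigenvector $v$. The slab $|v\cdot(x-\mu)|\le n/t$ has $\phi_\theta$-mass at least $1-n^{-2}$. Round $v$ to $v'$ in a $1/(tR)$-net of the sphere, and round $v\cdot\mu$ to a multiple $b$ of $1/t$. The set $S=B_R^c\cup\{|v'\cdot x-b|\le(n+2)/t\}$ contains the slab, and $P_0(S)\le n^{-3}/2+CR^{d-1}n/t\le n^{-3}$.

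Grouping these parameters by their set $S$ gives polynomially many singular cells. Thus Theorem 2 applies with $M_n\le n^C$, for every base measure.

### 4.1 Consistency

Kullback–Leibler support means that $\Pi(P_0\log(f_0/f)<\epsilon)>0$ for all $\epsilon>0$. By Jensen's inequality and the law of large numbers, it gives (3) for every constant sequence $\epsilon_n=\epsilon$. This is too weak to absorb the logarithms in Theorem 2, so we argue directly.

Let $G$ be deterministic, with $G(\Theta(x)^c)\le Cx^{-c}$ for $x\ge1$. Fix $r_0>0$ and put $\delta=r_0^2/200$. Call a cell *inner* if it meets $\Theta(n^{a_0})$, and *outer* otherwise. For small $a_0>0$, the inner cells are regular, and some $\lfloor\sqrt n\rfloor$ or fewer of their kernels $\phi_u$ form an $L_1$ $\delta$-net of all of them. The outer cells have total $G$-mass $a_n\le Cn^{-a_1}$ for some $a_1>0$.

Put $z=n^{-1/\sigma}$ and $k_0=\lceil\gamma n/\log n\rceil$, with $\gamma>0$ fixed. By (5), the probability that at least $k_0$ outer cells have $Z_u>z$ is at most
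$$(2ea_nn/k_0)^{k_0}\le e^{-a_1\gamma n/2}.$$
Also by (5), $\mathrm E\exp(\min(Z_u/z,1))\le\exp(4G(\Theta_u)n)$. Hence
$$\Pr\Big(\sum_{u\text{ outer}}\min(Z_u,z)>\delta nz/2\Big)\le e^{4a_nn-\delta n/2}.$$
Let $\mathcal N$ be the union of these two events and the event in (6). By (2), $\Pi(\mathcal N)\le e^{-cn}$.

Outside $\mathcal N$, move each inner kernel to the net, keep the outer cells with $Z_u>z$, and drop the other outer cells. This changes $\Delta$ by at most $3\delta\le r_0^2/48$ in every norm $\|\cdot\|_{(r)}$. The result lies in $\mathcal S_k$ with $k=k_0+\lfloor\sqrt n\rfloor$. For small $\gamma$, the tests (14) on the finitely many shells above $r_0$ have exponentially small errors. Applying (4) with a small constant $\epsilon$, and then (12), we obtain the following.

**Theorem 3 (consistency).** *Let $\Pi$ be a Gaussian location-scale mixture of the form (1), with a fixed base measure satisfying $G(\Theta(x)^c)\le Cx^{-c}$. If $f_0$ is in the Kullback–Leibler support of $\Pi$, then $\mathrm E_0\Pi(h(f,f_0)>r\mid X_{1:n})\to0$ for every $r>0$.*

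The tail assumption is weaker than that of Canale and De Blasi (2017, Theorem 2) for the Dirichlet process. In particular, it allows every proper inverse Wishart distribution.

### 4.2 Evidence and Finite Mixtures

From now on, $\Pi$ is a Pitman–Yor mixture. Let $g=\sum_{j\le K}w_j\phi_{\vartheta_j}$ be a finite mixture with $K\le n^2$ and all $\vartheta_j\in\Theta(t)$. Zero weights are allowed. Suppose that $g$ *covers* a set $\Omega$ with $P_0(\Omega^c)\le n^{-2}$, meaning that every point of $\Omega$ is within Mahalanobis distance $1$ of some component. Define
$$\Lambda(g)=-\log\mathrm E\prod_UG(U),$$
where the product runs over the distinct cells containing the $\vartheta_j$.

**1. Prior mass.** Replace $w_j$ by $(1-1/n)w_j+1/(nK)$. Let $w_U\ge n^{-3}$ be the resulting weight in cell $U$. Consider the event $\mathcal G$ that $Z_U\in[n^3w_U,(n^3+1)w_U]$ for each of these cells, and that all other cells together receive jumps of total size at most $1$. On this event $n^3\le T\le n^3+2$, so $\psi(T)\ge n^{-C}$. The density bound in Section 2.3 gives
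$$\Pi(\mathcal G)\ge n^{-CK}e^{-\Lambda(g)}.$$
On $\mathcal G$ we have $P(U)\ge w_U/(1+2n^{-3})$. Therefore $\|f-g\|_1\le3/n$, and $f\ge n^{-C}$ on $\Omega$. In particular,
$$h^2(f,f_0)\le\gamma_n^2:=2h^2(g,f_0)+(\log n)/n.$$

**2. Likelihood.** Let $x=\sqrt{f/f_0}$ and $\lambda=1/\log n$. For $f$ arising from $\mathcal G$,
$$x^{-2\lambda}\mathbf 1_\Omega\le1-2\lambda(x-1)+C(x-1)^2.$$
On $\Omega$, this follows from Taylor's theorem when $x\ge1/2$, and from $x\ge n^{-C}$ when $x<1/2$. Outside $\Omega$, the right side is nonnegative. The $P_0$-expectation of the right side is at most $1+C\gamma_n^2$.

Let $\bar{\mathcal E}_n$ be the average of $\prod_i(f/f_0)(X_i)$ under $\Pi(\cdot\mid\mathcal G)$. Jensen's inequality gives
$$\mathrm E_0\big[\bar{\mathcal E}_n^{-\lambda}\mathbf 1\{X_1,\dots,X_n\in\Omega\}\big]\le e^{Cn\gamma_n^2}.$$
By Markov's inequality, $\bar{\mathcal E}_n\ge\exp(-(C+1)n\gamma_n^2\log n)$ with probability at least $1-2/n$. Since $\mathcal E_n\ge\Pi(\mathcal G)\bar{\mathcal E}_n$, condition (3) holds with
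$$n\epsilon_n^2=C\big[n\,h^2(g,f_0)\log n+K\log^2n+\Lambda(g)\big]. \tag{15}$$

### 4.3 Global and Local Covariances

Table 1 lists three standard schemes. The inverse Wishart law $\mathrm{IW}(\nu,\Psi)$, with $\nu>d-1$ and $\Psi$ positive definite, has density proportional to
$$(\det\Sigma)^{-(\nu+d+1)/2}\exp(-\operatorname{tr}(\Psi\Sigma^{-1})/2).$$
The means are drawn from $N(0,V/\kappa)$ with $V=I$. In schemes 2 and 3, the conjugate choice $V=\Sigma$ is also allowed. Scheme 1 fits our framework with the random base measure $N(0,I/\kappa)\otimes\delta_\Sigma$. Scheme 3 uses hyperpriors of the kind proposed by Richardson and Green (1997) and Rasmussen (2000).

**Table 1: Three covariance schemes.**

| Scheme | Covariances | Hyperparameters | $d_*$ |
|---|---|---|---|
| 1 | one shared $\Sigma\sim\mathrm{IW}(\nu,\Psi)$ | fixed | $\max(d,2)$ |
| 2 | independent $\Sigma_j\sim\mathrm{IW}(\nu,\Psi)$ | fixed | $d+2$ |
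| 3 | independent $\Sigma_j\sim\mathrm{IW}(\nu,\tau\Psi)$ given $\tau$ | $\tau,\kappa$ independent gamma | $d$ |

**1. Arbitrary finite mixtures.** In scheme 3, the event $\tau\in[t^{-2},2t^{-2}]$, $\kappa\in[t^{-6},2t^{-6}]$ has probability at least $n^{-C}$. On it, $G$ has density at least $n^{-C}$ throughout $\Theta(2t)$. So $\Lambda(g)\le CK\log n$.

Let $\mathcal M_K$ be the set of all Gaussian mixtures with at most $K\le n$ components, and take $g\in\mathcal M_K$. Let $g_{\rm out}$ be the weighted sum of its components outside $\Theta(t)$. The three cases at the start of this section assign a set $S$ to each of these components. Applying the Cauchy–Schwarz inequality on the union of these sets and on its complement gives
$$\int\sqrt{g_{\rm out}f_0}\le\sqrt{Kn^{-3}}+n^{-1}\le2/n.$$
Replacing these components by standard normals therefore increases $h^2(g,f_0)=2-2\int\sqrt{gf_0}$ by at most $4/n$. Adding $N(0,R^2I)$ with weight zero makes the mixture cover $B_R$. Thus (15) gives (3) with
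$$\epsilon_n=C\big(h(g,f_0)+\sqrt{K/n}\big)\log n.$$

If $f_0$ is itself a finite Gaussian mixture, take $g=f_0$ with the same extra component. Then $\Lambda(g)\le C\log n$ in scheme 2 as well.

**2. Smooth densities.** Let $b$ be the largest integer strictly below $\beta>0$. Following Shen et al. (2013), call $f_0$ *$\beta$-smooth* if there are a function $F$ and a number $\epsilon>0$ such that:

- $|D^\iota f_0(x+y)-D^\iota f_0(x)|\le F(x)e^{C|y|^2}|y|^{\beta-b}$ for all multi-indices with $|\iota|=b$;
- $P_0(F/f_0)^{(2\beta+\epsilon)/\beta}<\infty$, and $P_0(|D^\iota f_0|/f_0)^{(2\beta+\epsilon)/|\iota|}<\infty$ for $1\le|\iota|\le b$;
- $f_0(x)\le C\exp(-c|x|^c)$.

We use their approximation result (Proposition 1 and the discretization that opens the proof of their Theorem 4). For such $f_0$ and all small $s$, there is a Gaussian mixture $g$ with $h(g,f_0)\le Cs^\beta$. It has at most $s^{-d}\log^C(1/s)$ components, all with covariance $s^2I$ and with means of norm at most $\log^C(1/s)$.

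Take $s=n^{-1/(2\beta+d_*)}$. Add zero-weight components with covariance $s^2I$ on an $s$-net of a ball of radius $\log^Cn$. Then $g$ covers a set $\Omega$ with $P_0(\Omega^c)\le n^{-2}$, and $K\le s^{-d}\log^Cn$.

From the prior densities, and up to powers of $\log n$, the cost $\Lambda(g)$ is at most $s^{-2}+K$ in scheme 1, $Ks^{-2}$ in scheme 2, and $K$ in scheme 3. In each case (15) gives
$$n\epsilon_n^2\le(ns^{2\beta}+s^{-d_*})\log^Cn.$$
Inserting these bounds in Theorem 2, we arrive at the final result.

**Theorem 4 (rates).** *Consider a Pitman–Yor Gaussian mixture with any $\sigma\in(0,1)$ and $\alpha>-\sigma$. Let $f_0$ be bounded, with a finite moment of some positive order.*

*(a) In scheme 3, the posterior contracts at rate*
$$\log^{5/2}n\cdot\min_{1\le K\le n}\Big\{\inf_{g\in\mathcal M_K}h(f_0,g)+\sqrt{K/n}\Big\}.$$

*(b) If $f_0$ is a finite Gaussian mixture, the posterior in schemes 2 and 3 contracts at rate $n^{-1/2}\log^{5/2}n$.*

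*(c) If $f_0$ is $\beta$-smooth, the posterior in each scheme contracts at rate $n^{-\beta/(2\beta+d_*)}\log^Cn$.*

The minimax rate for $\beta$-smooth densities is $n^{-\beta/(2\beta+d)}$. Scheme 3 attains it up to logarithms for all $\beta$ and $d$, without knowledge of $\beta$. Scheme 1 does so for $d\ge2$. The upper bound for scheme 2 has the same exponent as that of Canale and De Blasi for the Dirichlet process.

## 5 Conclusion

We have shown that power-law weights do not obstruct the convergence theory of Pitman–Yor mixtures. The self-similarity of the stable law lets a few reweighted components stand in for infinitely many, accurately enough for testing. As a result, prior mass alone gives a rate for the ordinary posterior, with no tail condition on the base measure or its hyperprior. For Gaussian location-scale mixtures we obtain consistency, and, with learned global scales, an oracle inequality and adaptive minimax rates up to logarithms. We have not optimized the logarithmic factors. The constants deteriorate as $\sigma\to1$, and Gibbs-type priors outside (1) are not covered.

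## References

- Baraud, Y. and Birgé, L. (2018). Rho-estimators revisited: general theory and applications. *Ann. Statist.* 46.
- Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* 27.
- Beck, J. (1981). Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica* 1.
- Berenfeld, C., Rosa, P. and Rousseau, J. (2022). Estimating a density near an unknown manifold: a Bayesian nonparametric approach. arXiv:2205.15717.
- Bhattacharya, A., Pati, D. and Yang, Y. (2019). Bayesian fractional posteriors. *Ann. Statist.* 47.
- Canale, A. and De Blasi, P. (2017). Posterior asymptotics of nonparametric location-scale mixtures for multivariate density estimation. *Bernoulli* 23.
- Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28.
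- Kuelbs, J. and Li, W. V. (1993). Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.* 116.
- Li, W. V. and Linde, W. (2004). Small deviations of stable processes via metric entropy. *J. Theoret. Probab.* 17.
- Lijoi, A., Mena, R. H. and Prünster, I. (2007). Controlling the reinforcement in Bayesian non-parametric mixture models. *J. R. Stat. Soc. B* 69.
- Lijoi, A., Prünster, I. and Walker, S. G. (2005). On consistency of nonparametric normal mixtures for Bayesian density estimation. *J. Amer. Statist. Assoc.* 100.
- Naulet, Z. and Rousseau, J. (2017). Posterior concentration rates for mixtures of normals in random design regression. *Electron. J. Stat.* 11.
- Pitman, J. and Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* 25.
- *Posterior consistency of infinite Gaussian mixtures with Kullback-Leibler support* (2026). arXiv:2612.37389.
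- Rasmussen, C. E. (2000). The infinite Gaussian mixture model. *NIPS* 12.
- Reis, V. and Rothvoss, T. (2020). Linear size sparsifier and the geometry of the operator norm ball. *SODA*.
- Richardson, S. and Green, P. J. (1997). On Bayesian analysis of mixtures with an unknown number of components. *J. R. Stat. Soc. B* 59.
- Ryznar, M. (1986). Asymptotic behaviour of stable measures near the origin. *Ann. Probab.* 14.
- Scricciolo, C. (2014). Adaptive Bayesian density estimation in $L^p$-metrics with Pitman–Yor or normalized inverse-Gaussian process kernel mixtures. *Bayesian Anal.* 9.
- Shen, W., Tokdar, S. T. and Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika* 100.
- Sudderth, E. B. and Jordan, M. I. (2008). Shared segmentation of natural scenes using dependent Pitman–Yor processes. *NIPS* 21.
- Talagrand, M. (1990). Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc.* 108.
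- Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81.
- Teh, Y. W. (2006). A hierarchical Bayesian language model based on Pitman–Yor processes. *COLING/ACL*.
- van der Vaart, A. W. and van Zanten, J. H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.* 36.
- Walker, S. G. and Hjort, N. L. (2001). On Bayesian consistency. *J. R. Stat. Soc. B* 63.
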